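# A SHORT PROOF OF TODD'S THEOREM ON COMPLEMENTARITY ALGORITHMS WITHOUT RAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd extended Lemke's algorithm for the linear complementarity problem by cutting off the rays and restarting from the vertices so created. He proved that, after a suitable scaling, his two algorithms process a class of problems due to Saigal on which Lemke's algorithm fails. We give a short proof of this theorem which inverts no matrix and uses no theory of matrix classes. Under Todd's standing assumptions (non-degeneracy and a sufficiently large bounding constant), it applies whenever $M$ has non-negative off-diagonal entries and $v^TM<0$ for some $v>0$. Thus both of his scaling conditions can be dropped, and zero off-diagonal entries can be allowed.

## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem (LCP) asks for a solution of

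$$w=Mz+q,\qquad w\ge 0,\quad z\ge 0 \tag{1}$$

with $w^Tz=0$. An algorithm *processes* the LCP if it terminates, and finds a solution whenever (1) is feasible.

Let $e$ be the vector of ones. Lemke's algorithm [3] moves along edges of the polyhedron $Q$ given by

$$w=ez_0+Mz+q,\qquad w\ge 0,\quad z_0\ge 0,\quad z\ge 0. \tag{2}$$

Todd [7] introduces the variable

$$w_0=k-z_0-e^Tz \tag{3}$$

and works in the polytope $P$ of points of $Q$ with $w_0\ge 0$. His two standing assumptions are in force in all that follows.

**(A)** The constant $k$ is so large that $w_0>0$ at every vertex of $Q$.

**(B)** At no point of $P$ do more than $n+1$ of the $2n+2$ variables vanish.

By (B), the vertices of $P$ are its points with exactly $n+1$ zeros. The edges at a vertex are obtained by holding any $n$ of those variables at zero.

For $i=0,1,\dots,n$, call $(w_i,z_i)$ *pair $i$*. A point of $P$ with a zero in every pair is a *complementary solution*. By (B) it is a vertex, and it has exactly one zero in each pair. It is *desirable* (d.c.) if $z_0=0$, and then it solves the LCP. It is *undesirable* (u.c.) if $w_0=0$.

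The result we treat as the main theorem of [7] is its Theorem 4, which gives a class of matrices on which the new algorithms do more than Lemke's. It concerns a matrix $M$ with $m_{ij}>0$ for $i\ne j$ and $v^TM<0$ for some $v>0$. It asserts that both algorithms process the LCP when applied to $\lambda M$, provided that

$$\lambda>-\frac{v^Te}{(v^TM)_j}\ \text{ for all } j,\qquad \lambda>\frac1{m_{ij}}\ \text{ for all } i\ne j. \tag{4}$$

In §2 we describe the algorithms and, for completeness, prove Todd's general theorem about them. In §3 we prove the main theorem without (4), together with his companion result on Lemke's algorithm. In §4 we compare the proofs and credit the ideas used.

## 2. The Algorithms

Everything in this section is due to Lemke [3] and Todd [7].

The points of $Q$ with $z=0$ form the *primary ray*. Its vertex has $z_0=\max(0,-q_1,\dots,-q_n)$, which is less than $k$ by (A). The ray therefore contains the u.c. solution

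$$s:\qquad w_0=0,\quad z_0=k,\quad w=ke+q,\quad z=0.$$

No other u.c. solution has $z=0$.

Let $G_i$ be the graph formed by the edges of $P$ on which one member of each pair $j\ne i$ is held at zero, and let $G$ be the union of $G_0,\dots,G_n$. A complementary solution meets exactly one edge of $G_i$, obtained by releasing its zero in pair $i$. Any other vertex of $G_i$ has two zeros in exactly one pair, and so meets two edges of $G_i$.

Hence the complementary solutions are matched in twos, as the ends of the paths of $G_i$. To *search $G_i$ from $x$* is to follow the path from the end $x$ to the other end, written $\tau_i(x)$. Each $\tau_i$ is an involution without fixed points on the finite set of complementary solutions.

**Algorithm 1.**

*Step 1.* Search $G_0$ from $s$, and mark both ends of the path with $0$.

*Step 2.* While some solution $x$ already found lacks a mark $i\in\{0,\dots,n\}$, search $G_i$ from $x$ and mark both ends with $i$.

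The algorithm stops with success as soon as a search ends at a d.c. solution. It fails if the searches run out first.

**Theorem 1** (Theorem 1 of [7]). *Assume (A) and (B).*

*a) Step 1 of Algorithm 1 follows the path of Lemke's algorithm. It ends at a u.c. solution exactly when Lemke's algorithm ends on a secondary ray.*

*b) If the component of $G$ containing $s$ contains a d.c. solution, Algorithm 1 finds a d.c. solution.*

*Proof.* a) Lemke's algorithm follows the edges of $Q$ on which $w^Tz=0$. It starts along the primary ray, and stops when it reaches $z_0=0$ or another ray. The intersections of these edges with $P$ are the edges of $G_0$. By (A), the bounded ones are unchanged, and each ray is cut at one point, which is a u.c. solution. The primary ray is cut at $s$.

b) Each search adds a mark, so the algorithm terminates. If it fails, the solutions found are all undesirable and form a set closed under every $\tau_i$. A non-complementary vertex of $G$ lies in only one $G_i$, since pair $i$ is its only pair without a zero. So the set found contains every complementary solution in the component of $s$. ∎

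**Algorithm 2.**

*Step 1.* Set $x=s$.

*Step 2* (a *round*). For $i=0,1,\dots,n$ in turn, replace $x$ by $\tau_i(x)$, stopping with success as soon as $x$ is desirable.

*Step 3.* If $x=s$, stop with failure. Otherwise repeat Step 2.

A complete round applies the permutation $\tau_n\circ\cdots\circ\tau_0$ of a finite set, and the orbit of $s$ must return to $s$. So Algorithm 2 terminates. It moves only along $G$, so by Theorem 1(b), Algorithm 1 succeeds whenever Algorithm 2 does.

## 3. Two Classes of Matrices

Both classes are handled by the following observation.

**Lemma 1.** *Under (A), $w_0>0$ throughout every bounded face of $Q$.*

*Proof.* A bounded face is the convex hull of some vertices of $Q$. ∎

We first apply it to the class of Theorem 3 of [7], whose scaling condition turns out to be unnecessary. The main theorem does not depend on this result.

**Theorem 2.** *Assume (A) and (B). If $m_{ij}\le 0$ for $i\ne j$ and $v^TM>0$ for some $v>0$, then Lemke's algorithm solves the LCP.*

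*Proof.* Suppose there is a u.c. solution other than $s$, and let $I\neq\emptyset$ be the support of its vector $z$. It lies on the face of $Q$ where $w_i=0$ for $i\in I$ and $z_j=0$ for $j\in\{1,\dots,n\}\setminus I$. On this face

$$\Big(\sum_{i\in I}v_i\Big)z_0+\sum_{j\in I}\Big(\sum_{i\in I}v_im_{ij}\Big)z_j=-\sum_{i\in I}v_iq_i .$$

The coefficient of $z_0$ is positive, and that of $z_j$ is at least $(v^TM)_j>0$. So the face is bounded, contradicting Lemma 1. Hence $\tau_0(s)$ is desirable, and Theorem 1(a) applies. ∎

We now come to the main theorem.

**Theorem 3.** *Assume (A) and (B). If $m_{ij}\ge 0$ for $i\ne j$ and $v^TM<0$ for some $v>0$, then Algorithm 2, and hence Algorithm 1, processes the LCP.*

The hypotheses on the matrix are preserved when $M$ is replaced by $\lambda M$ with $\lambda>0$. So Theorem 3 contains Theorem 4 of [7].

*Proof.* Both algorithms terminate, so we may suppose that (1) is feasible.

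**(i)** *At a point of $P$ with $w_0=0$, no pair has two zeros.*

Put $c=-M^Tv>0$. Multiplying (2) by $v^T$ gives

$$v^Tw+c^Tz=(v^Te)\,z_0+v^Tq. \tag{5}$$

So a face of $Q$ is bounded as soon as $z_0$ is bounded on it. This applies to the face $z_0=0$. It also applies to the face $w_i=z_i=0$ for each $i\ge1$, because there row $i$ of (2) reads

$$z_0=-q_i-\sum_{j\ne i}m_{ij}z_j\le -q_i .$$

By Lemma 1, none of these faces has a point with $w_0=0$.

**(ii)** *If $x$ is a u.c. solution and $i\ge 1$, then $\tau_i(x)$ has the same zeros as $x$, except that the zero in pair $i$ moves to the other member of that pair.*

The edge of $G_i$ at $x$ holds at zero one member of each pair $j\ne i$, including $w_0$. By (i), the partners of these $n$ variables are positive on the whole edge. So the variable that falls to zero at the far end belongs to pair $i$. That end is complementary, and the search stops there.

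**(iii)** *There is a d.c. solution $p$ with $w=0$.*

The face $z_0=0$ of $Q$ is the feasible set of (1). It is non-empty, and it is bounded by (5). Let $p$ maximize $e^Tz$ on it. If $w_i>0$ at $p$ for some $i\ge 1$, we could increase $z_i$ slightly: $w_i$ would stay positive, and none of the other coordinates of $w$ would decrease. Hence $w=0$ at $p$. By Lemma 1, $p$ lies in $P$.

**Conclusion.** Suppose that Algorithm 2 fails. Its last round starts at a u.c. solution $x$, moves to a u.c. solution $y=\tau_0(x)$, and then reaches $s$ by applying $\tau_1,\dots,\tau_n$. By (ii), these $n$ searches move the zero in each of the pairs $1,\dots,n$ exactly once. Since $z=0$ at $s$, we have $w=0$ at $y$.

The edge of $G_0$ at $y$ is therefore the set of points of $P$ with $w=0$. It contains the complementary solution $p\ne y$, so $p=\tau_0(y)=x$. This is impossible, since $p$ is desirable and $x$ is not. ∎

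**Example 1.** Let

$$M=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\qquad q=\begin{pmatrix}-1\\4\end{pmatrix},\qquad k=4 .$$

Theorem 3 applies with $v=e$, although (4) fails for $\lambda=1$. In the coordinates $(z_0,z_1,z_2)$, Algorithm 2 visits

$$(4,0,0)\xrightarrow{\tau_0}(3,1,0)\xrightarrow{\tau_1}(4,0,0)\xrightarrow{\tau_2}(\tfrac43,0,\tfrac83)\xrightarrow{\tau_0}(0,0,2).$$

The first search ends at a u.c. solution, so Lemke's algorithm fails. The last point solves the LCP, with $w=(1,0)^T$. It differs from $p=(0,\frac23,\frac73)$: the existence of $p$ rules out failure, but the algorithm may meet another solution first.

## 4. Discussion

The plan of tracing a failed run backwards to a solution with $w=0$ is Todd's. The simplification lies in how that backward path is obtained.

In [7], its vertices are written out in terms of the inverses of principal submatrices of $ee^T-\lambda M$. A lemma reduces their feasibility to three systems of inequalities, and these are verified using (4) and a theorem of Fiedler and Pták [2]. The desirable end of the path comes from a theorem of Saigal [6], and the adjacencies are then left to be checked.

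Here no vertex of the path has to be computed or shown feasible. Every pivot in a polytope is blocked by some variable, and (i) leaves only one candidate. The formulas, the three systems of inequalities, the two quoted theorems and the scaling all drop out. Only elementary facts about polyhedra are used.

Step (iii) is the classical least-element argument, in the spirit of Cottle and Veinott [1], with the signs reversed. Its conclusion is known; see Saigal [6] and Rao [5]. Steps (i) and (ii) say that the facet $w_0=0$ is combinatorially a cube. Cubes associated with Minkowski matrices are also familiar; see Morris and Lawrence [4].

Todd later extended Lemke's algorithm by means of a projective transformation [8]. I have not been able to consult the text of that paper. The comparison above is therefore with [7], which contains the only earlier proof of the main theorem known to me, and I claim no priority for the removal of (4). The reformulation of bimatrix games in [7] is independent of these results and is not treated here.
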